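# STEP-SIZE SCHEDULES FOR NOISY GRADIENT METHODS WITH AN UNKNOWN CONTRACTION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic, zeroth-order and compressed gradient methods contract toward a solution at some rate $A$, while noise of size $B$ pushes them away. Diminishing step-sizes give an $\mathcal O(1/T)$ error after $T$ iterations if they are tuned to $A$. Exponential and step decay schedules avoid this tuning but lose a factor $\ln T$. This paper shows that one predetermined schedule gives an $\mathcal O(1/T)$ last-iterate error for every $A$, and also forgets the initial error at a linear rate. We then determine exactly which leading constants, as functions of $A$, predetermined schedules can attain. If $A$ is known only up to a factor $\rho$, the best constant in front of $B/(A^2T)$ is $\ln\rho+\mathcal O(1)$ when $T$ is known, and exactly $\rho+2+1/\rho$ when it is not. We apply the results to three families of methods and prove that iterate averaging cannot remove the logarithm.

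***Index Terms*—** Optimization, step-size schedules, lower bounds, zeroth-order algorithms, gradient compression.

## 1. INTRODUCTION

Gradient methods in signal processing and machine learning often work with gradients that are sampled, estimated from function values, or compressed. Khirirat, Wang, Magnússon and Johansson [1] treat these methods together through the recursion $V_{k+1}\le(1-A\gamma_k)V_k+B\gamma_k^2$. Their central lemma, in the tradition of Chung [2], shows that $\gamma_k=\min\{\gamma,\alpha/(k+1)\}$ gives $V_k=\mathcal O(1/k)$ whenever $A\alpha>1$. If the horizon $T$ is known, the initial error can also be made to decay linearly [3, 4]. These schedules all need a lower bound on $A$, which is typically a strong convexity constant and is rarely available. A wrong guess can make convergence extremely slow [5].

Geometrically decaying schedules use $T$ instead of $A$. They attain $\mathcal O(\ln^2T/T)$ in [6, 7] and $\mathcal O(\ln T/T)$ in [8, 9], the closest results to ours that we know. For least squares, step decay is analyzed in [10], and [11] improves it by dividing the iterations among known bands of eigenvalues. Annealing also reduces the sensitivity to tuning on convex problems [12]. Other approaches need more structure than the recursion provides. The data-driven methods in [13, 14] use convexity, and iterate averaging [15, 16] uses regularity of the Hessian.

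**Contributions:** We remove the condition $A\alpha>1$ from the central lemma of [1] and keep its rate (Lemmas 1 and 2). Our schedule uses the same information as those in [6, 7, 8, 9], but has no factor that grows with $T$ for fixed $A$. We prove that our construction attains all leading constants that any predetermined schedule can attain (Lemma 3), and deduce the sharp cost of not knowing $A$ (Lemma 4). Unlike [1], we use the horizon, and we show that this is unavoidable (Lemma 5). The logarithmic cost persists for stochastic gradient descent with any predetermined averaging (Theorem 4). Our lower bounds do not concern step-sizes that react to observed gradients.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\Gamma$ for the gamma function, and use $1/0=\infty$ and $1/\infty=0$. A *density* is a Borel function $p\ge0$ on $[0,\infty)$ whose mass $|p|=\int_0^\infty p$ is at most one.

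## 2. CENTRAL LEMMAS: STEP-SIZE SCHEDULES WITHOUT THE CONTRACTION RATE

We study non-negative sequences that satisfy

$$V_{k+1}\le(1-A\gamma_k)V_k+B\gamma_k^{1+q},\qquad 0\le\gamma_k\le\gamma, \tag{1}$$

where $0<A<1/\gamma$, $B\ge0$ and $q>0$. The setting of [1] is $q=1$. The largest admissible step-size $\gamma$ is known, and $\kappa=1/(A\gamma)$ acts as an unknown condition number.

For a horizon $T$, we count the steps backward and set

$$\eta_j=\gamma_{T-1-j},\qquad s_j=\sum_{i<j}\eta_i,\qquad P_j=\prod_{i<j}(1-A\eta_i).$$

Unrolling (1) gives

$$V_T\le P_TV_0+BW_T,\qquad W_T=\sum_{j<T}\eta_j^{1+q}P_j, \tag{2}$$

with equality when (1) holds with equality. Concavity of $\eta\mapsto\ln(1-A\eta)$ gives

$$(1-A\gamma)^{s_j/\gamma}\le P_j\le e^{-As_j}. \tag{3}$$

To motivate the construction, imagine that $N$ of the points $s_j$ are spread according to a density $p$. The step-size near $s$ is then about $1/(Np(s))$. This suggests $W_T\approx c_p(A)/(A^{1+q}N^q)$, where

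$$c_p(A)=A^{1+q}\int_0^\infty e^{-As}p(s)^{-q}\,ds. \tag{4}$$

The step-size $\alpha/k$ corresponds to $p(s)=e^{-s/\alpha}/\alpha$. For this density, (4) equals $(A\alpha)^{1+q}/(A\alpha-q)$ if $A\alpha>q$, and is infinite otherwise. A heavier tail makes (4) finite for every $A$. The first lemma turns this observation into a bound.

**Lemma 1.** *Let $p$ be a density and $0<N\le T$. Starting from $s_0=0$, choose*

$$\eta_j=\max\Big\{\eta\in[0,\gamma]:\int_{s_j}^{s_j+\eta}p\le\frac1N\Big\}. \tag{5}$$

*Then every sequence satisfying (1) obeys*

$$V_T\le(1-A\gamma)^{T-|p|N}V_0+e^{A\gamma}\,\frac{B\,c_p(A)}{A^{1+q}N^q}. \tag{6}$$

*For fixed $p$, $A$ and $q$, the factor $e^{A\gamma}$ can be replaced by $1+o(1)$ as $N\to\infty$.*

*Proof.* Let $I_j=[s_j,s_{j+1})$. If $\eta_j<\gamma$, then $I_j$ has mass exactly $1/N$. Hence at least $T-|p|N$ steps equal $\gamma$, which bounds $P_T$.

We may assume $c_p(A)<\infty$, so that $p>0$ almost everywhere. By Hölder's inequality,

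$$\eta_j^{1+q}\le\Big(\int_{I_j}p\Big)^q\int_{I_j}p^{-q}\le\frac1{N^q}\int_{I_j}p^{-q}.$$

By (3), $P_j\le e^{A\eta_j}e^{-As}$ for $s\in I_j$. Therefore

$$N^qW_T\le\sum_{j<T}\int_{I_j}e^{A\eta_j}e^{-As}p(s)^{-q}\,ds,$$

and (6) follows from $\eta_j\le\gamma$. The cell containing a given point has mass at most $1/N$. Since $p>0$ almost everywhere, its length tends to zero as $N\to\infty$. Dominated convergence gives the last claim. □

For an explicit example, take $p_0(s)=(s+\gamma)^{-1}(1+\ln(1+s/\gamma))^{-2}$ and an integer $N\ge2$. This density is decreasing and has quantile function $u\mapsto\gamma(e^{u/(1-u)}-1)$. Thus (5) becomes

$$\eta_j=\gamma\min\Big\{1,\ e^{\frac{j+1}{N-j-1}}-e^{\frac{j}{N-j}}\Big\}\quad\text{for }j\le N-2,$$

with $\eta_j=\gamma$ for larger $j$. Since $1/p_0(s)\le\ln^2(e\kappa)(1+As)^3/A$, we have $c_{p_0}(A)\le16\ln^2(e\kappa)$ when $q=1$. Hence, for every $A$,

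$$V_T\le(1-A\gamma)^{T-N}V_0+\frac{44B\ln^2(e\kappa)}{A^2N}.$$

The next lemma improves the dependence on $\kappa$. It spreads the iterations over scales, as in [10, 11], with weights borrowed from universal codes for the integers [17].

**Lemma 2.** *Let $T\ge2$, and let $\phi:[1,\infty)\to[1,\infty)$ be non-decreasing with*

$$\int_1^\infty\frac{dx}{x\phi(x)}\le1. \tag{7}$$

*There is a non-increasing schedule, determined by $\gamma$, $T$ and $\phi$ alone, such that for all $A$, $B$, $q$ and $V_0$,*

$$V_T\le(1-A\gamma)^{T/2}V_0+C_q\frac BA\left(\frac{\min\{\phi(\kappa),\ln(eT)\}}{AT}\right)^{q}. \tag{8}$$

*Here $C_q=e(6e)^q\int_0^\infty e^{-t}(1+t)^{2q}dt$.*

*Proof.* Let $\psi=\min\{\phi,\ln(eT)\}$ and $\ell_i=\gamma e^i$. Apply Lemma 1 with $N=T/2$ and

$$p(s)=\frac13\sum_{i=0}^{\lfloor\ln T\rfloor}\frac1{\psi(e^i)}\cdot\frac{\ell_i}{(s+\ell_i)^2}.$$

By (7) and monotonicity, $\sum_{i\ge0}1/\phi(e^i)\le2$. Since $1/\psi\le1/\phi+1/\ln(eT)$, we get $|p|\le1$. As $p$ is decreasing, $\eta_j$ is non-decreasing in $j$, so $\gamma_k$ is non-increasing in $k$.

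If $\kappa\le T$, keep only the term $i=\lfloor\ln\kappa\rfloor$, for which $1/(eA)<\ell_i\le1/A$. This gives

$$1/p(s)\le3e\,\psi(\kappa)(1+As)^2/A,$$

and (6) yields (8). If $\kappa>T$, the identity $A\eta_jP_j=P_j-P_{j+1}$ gives $W_T\le\gamma^q/A\le A^{-1}(AT)^{-q}$, which also yields (8). □

One admissible choice is $\phi(x)=\ln(ex)\ln^2(e\ln(ex))$. For $q=1$, the noise term in (8) is then $\mathcal O(1/T)$ for every fixed $A$, and it never exceeds a constant times $B\ln T/(A^2T)$. The exponent in the first term is of order $A\gamma T$, compared with $A\gamma T/\ln T$ in [6, 7].

A guess $\alpha$ can also be used safely. Take $q=1$, $N=T$, $0<\varepsilon<1/2$ and $p(s)=(1-2\varepsilon)e^{-s/\alpha}/\alpha+\varepsilon p_0(s)$. If $A\alpha>1$, the leading term is at most $B\alpha^2/((1-2\varepsilon)(A\alpha-1)T)$, which is within a factor $1/(1-2\varepsilon)$ of the bound in [1]. If $A\alpha\le1$, the rate is still $\mathcal O(1/T)$.

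We next ask whether other schedules can do better. A *policy* assigns a deterministic schedule to each horizon $T$. We measure it by

$$c(A)=\limsup_{T\to\infty}A^{1+q}T^q(P_T+W_T),\qquad\beta=\liminf_{T\to\infty}\frac{s_T}{\gamma T}.$$

By (2), $c(A)$ is the worst-case leading constant when $V_0=B=1$. The number $\beta$ measures the linear rate: by (3), a guarantee $P_T=\mathcal O((1-A\gamma)^{\beta' T})$ forces $\beta\ge\beta'$.

**Lemma 3.** *For every policy there is a density $p$ with $|p|\le1-\beta$ such that*

$$c(A)\ge c_p(A)\quad\text{for all }A\in(0,1/\gamma)\text{ and }q>0.$$

*Conversely, for every density $p$, the policy (5) with $N=T-\sqrt T$ has $c\le c_p$ and $\beta\ge1-|p|$.*

*Proof.* For the converse, at least $\max\{(1-|p|)T,\sqrt T\}$ steps equal $\gamma$. Thus $\beta\ge1-|p|$ and $T^qP_T\to0$, and Lemma 1 gives $c\le c_p$.

Now fix any policy, and let $\nu_T=T^{-1}\sum_{j<T}\delta_{s_j}$. Along a subsequence, $\nu_T$ converges vaguely on $[0,\infty)$ to a measure $\nu$. For each $M$, at least $(s_T-M-\gamma)/\gamma$ indices $j<T$ have $s_j\ge M$. Hence $\nu$ has mass at most $1-\beta$. Let $p$ be the density of its absolutely continuous part. This density depends on neither $A$ nor $q$.

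Fix $A$ and $q$ with $c(A)<\infty$. Then $P_T\to0$ and $W_T\to0$. By (3), $s_T\to\infty$, and

$$\eta_j^{1+q}\le(1-A\gamma)^{-M/\gamma}W_T\quad\text{whenever }s_j\le M.$$

Consequently, $\eta_j\to0$ and $P_je^{As_j}\to1$ uniformly over these indices.

Let $u\ge0$ be continuous with compact support. Apply the tangent inequality $x^{1+q}\ge(1+q)y^qx-qy^{1+q}$ with $x=T\eta_j$ and $y=u(s_j)$. This gives

$$T^qW_T\ge(1+q)\sum_{j<T}\eta_ju(s_j)^qP_j-\frac qT\sum_{j<T}u(s_j)^{1+q}P_j.$$

Along the subsequence, the first sum converges as a Riemann sum, and the second by vague convergence. Therefore

$$\frac{c(A)}{A^{1+q}}\ge(1+q)\int u^qe^{-As}\,ds-q\int u^{1+q}e^{-As}\,d\nu. \tag{9}$$

Every bounded Borel function $u\ge0$ with bounded support is a limit, $(ds+d\nu)$-almost everywhere, of uniformly bounded non-negative continuous functions with a common compact support. Hence (9) extends to such $u$.

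Let $S$ be a Lebesgue-null Borel set that carries the singular part of $\nu$. Take $u=\min\{M,1/p\}$ on $[0,M]\setminus S$, and $u=0$ elsewhere. Since $up\le1$, the right-hand side of (9) is at least $\int_0^M\min\{M,1/p\}^qe^{-As}ds$. Letting $M\to\infty$ proves the claim. □

Lemma 3 reduces schedule design to the choice of a density. For instance, when $q=1$, the Cauchy–Schwarz inequality gives $c(A)\ge4/(1-\beta)$, with equality for $p(s)=(1-\beta)(A/2)e^{-As/2}$. This is the exact trade-off between the linear rate and the noise term when $A$ is known. When $A$ is unknown, we obtain an analogue of Kraft's inequality for code lengths.

**Lemma 4.** *Every policy satisfies*

$$\beta+\int_0^{1/\gamma}\left(\frac{\Gamma(1+q)}{c(A)}\right)^{1/q}\frac{dA}A\le1. \tag{10}$$

*Moreover, let $q=1$, $0<a\le b<1/\gamma$ and $\rho=b/a$. Then, for an absolute constant $C$,*

$$\ln\rho\le\inf_{\text{policies}}\ \sup_{A\in[a,b]}c(A)\le\ln\rho+C. \tag{11}$$

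*Proof.* Take $p$ from Lemma 3, and let $\pi_A(s)=A^{1+q}s^qe^{-As}/\Gamma(1+q)$. This is a probability density in $s$, and $c_p(A)=\Gamma(1+q)\int(sp)^{-q}\pi_A\,ds$. By Jensen's inequality,

$$\left(\frac{\Gamma(1+q)}{c(A)}\right)^{1/q}\le\int_0^\infty s\,p(s)\pi_A(s)\,ds.$$

For each $s>0$ we have $\int_0^\infty s\pi_A(s)\,dA/A=1$. Integrating against $dA/A$ therefore proves (10), which implies the lower bound in (11).

For the upper bound, define

$$h(s)=s\Big(1-\frac{as}2+\frac{a^2s^2}6\Big)+\Big(\frac1b-2s\Big)e^{-bs}.$$

For $A\in[a,b]$,

$$\int_0^\infty e^{-As}h(s)\,ds=\frac1{A^2}-\frac{a(A-a)}{A^4}-\frac{b-A}{b(A+b)^2}\le\frac1{A^2}.$$

Since $2t-1\le t^2\le te^{t-1}$ for $t\ge0$, the last term of $h$ is at least $-s/e$. A discriminant check then gives $h(s)\ge s(1+a^2s^2)/20$. Also, $h(s)\ge1/(3b)$ for $s\le1/(4b)$. Thus the integrals of $1/h$ over $[0,1/b]$ and $[1/a,\infty)$ are bounded by absolute constants.

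On $[1/b,1/a]$ we have $|h(s)-s|\le as^2/2+1/b$, so

$$\Big|\frac1{h(s)}-\frac1s\Big|\le10a+\frac{20}{bs^2}.$$

The right-hand side integrates to at most $30$ over this interval. Hence $Z=\int_0^\infty1/h\le\ln\rho+C$. The density $p=1/(Zh)$ has $c_p(A)\le Z$ on $[a,b]$, and Lemma 3 supplies the policy. □

Lemmas 2 and 4 give an exact test. For non-decreasing $\phi\ge1$, a policy with $c(A)=\mathcal O(\phi(\kappa)^q)$ for all $A$ exists *if and only if* $\int_1^\infty dx/(x\phi(x))<\infty$. Thus an overhead $\ln\kappa\,(\ln\ln\kappa)^2$ is attainable, while $\ln\kappa\,\ln\ln\kappa$ is not. By (11), the constant on the right of (10) cannot be lowered when $q=1$.

It remains to justify the use of $T$. We call a policy *horizon-free* if its schedules are the initial segments of one infinite sequence, which need not be monotone.

**Lemma 5.** *For every horizon-free policy there is $\alpha\in[0,\infty]$ such that $c(A)<\infty$ implies*

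$$q<A\alpha<\infty\quad\text{and}\quad c(A)\ge\frac{(A\alpha)^{1+q}}{A\alpha-q}. \tag{12}$$

*Proof.* Let $H_T=\sum_{k=1}^T1/k$, $\alpha_T=s_T/H_T$ and $\alpha=\limsup_T\alpha_T$. Let $U_k>0$ solve (1) with equality and $U_0=B=1$. Fix a finite $K>c(A)$. Then $U_k\le K/(A^{1+q}k^q)$ for large $k$. In particular, $\gamma_k\to0$, and $s_T\to\infty$ by (3). For large $k$,

$$\ln\frac{(1-A\gamma_k)U_k}{U_{k+1}}=\ln\Big(1-\frac{\gamma_k^{1+q}}{U_{k+1}}\Big)\le-\frac{A^{1+q}}K(k+1)^q\gamma_k^{1+q}.$$

Summing, and using $\ln U_T\le-q\ln T+\mathcal O(1)$, we get

$$\frac{A^{1+q}}K\sum_{k<T}(k+1)^q\gamma_k^{1+q}\le(A+o(1))s_T-q\ln T+\mathcal O(1).$$

By Hölder's inequality, the sum on the left is at least $s_T^{1+q}/H_T^q$. Dividing by $H_T$ gives

$$(A\alpha_T)^{1+q}/K\le(A+o(1))\alpha_T-q+o(1).$$

So $\alpha_T$ is bounded, and $(A\alpha)^{1+q}/K\le A\alpha-q$. This forces $A\alpha>q$. Letting $K\downarrow c(A)$ proves (12). □

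Chung's lemma [2] states that if $u_k\geq 0$ and $u_{k+1}\le(1-r/k)u_k+D/k^{1+q}$ for large $k$, with $r>q$, then $\limsup k^qu_k\le D/(r-q)$. Hence the schedule $\min\{\gamma,\alpha/(k+1)\}$ of [1] attains (12). Every horizon-free policy is therefore dominated by one of these schedules, and none has $c(A)<\infty$ for all $A$.

For $q=1$, the reciprocal of the bound in (12) is $y(1-y)$ with $y=1/(A\alpha)$. Its minimum over $A\in[a,b]$ is largest for $\alpha=1/a+1/b$, so

$$\inf_{\text{horizon-free}}\ \sup_{A\in[a,b]}c(A)=\rho+2+\frac1\rho. \tag{13}$$

A gap between known and unknown horizons was shown for least squares in [10]. Equations (11) and (13) give its sharp size for (1).

The obstruction affects only an arbitrarily small fraction of the iterates. In each block $[2^m,2^{m+1})$ with $m$ large, run the schedule of Lemma 2 for $\lceil\varepsilon2^m\rceil$ steps, and then use the step-size $\gamma2^{-m}$. By (1), $V_{k+1}\le\max\{V_k,B\gamma_k^q/A\}$. Thus $V_k$ is bounded, and (8) gives $V_k=\mathcal O(k^{-q})$ throughout the second part of each block, for every $A$.

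## 3. APPLICATIONS: NOISY OPTIMIZATION WITH UNKNOWN CURVATURE

We now consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x)$$

and iterations $x_{k+1}=x_k-\gamma_kg_k$. Let $x^\star$ be a minimizer and $\Delta(x)=F(x)-F(x^\star)$. We write $\mathbf E_k$ for the expectation given the past.

**Assumption 1.** *The gradient of $F$ is $L$-Lipschitz.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

Assumption 1 implies $\|\nabla F\|^2\le2L\Delta$. In each application, $\gamma$ is independent of $\mu$ and of the noise level, and so is the schedule of Lemma 2. The one-step estimates are standard and are included for completeness.

### 3.1. Zeroth-order Methods

We use the Gaussian estimator of [18] and allow noisy function values:

$$g_k=\frac{F(x_k+\tau_ku_k)-F(x_k)+\zeta_k}{\tau_k}u_k.$$

Here $u_k\sim\mathcal N(0,I)$ and $\zeta_k$ are independent of each other and of the past, and $\mathbf E\zeta_k^2\le\sigma^2$.

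**Theorem 1.** *Under Assumptions 1 and 2, let $\gamma=1/(3(d+2)L)$ and use the schedule of Lemma 2. Then $V_k=\mathbf E\|x_k-x^\star\|^2$ satisfies (8) with $A=\mu$ in both of the following cases.*

*(a) If $\sigma=0$ and $\tau_k=\gamma_k$, then $q=2$ and $B=L(d+2)^2$.*

*(b) If $\tau_k=\tau\gamma_k^{1/4}$ with $\tau>0$, then $q=1/2$ and $B=L\tau^2(d+2)^2+3d\sigma^2/\tau^2$.*

*Proof.* Let $\tilde F(x)=\mathbf EF(x+\tau_ku_k)$. This function is $\mu$-strongly convex, and $F\le\tilde F\le F+L\tau_k^2d/2$. Gaussian integration by parts gives $\mathbf E_kg_k=\nabla\tilde F(x_k)$. Thus

$$\langle\mathbf E_kg_k,x_k-x^\star\rangle\ge\Delta(x_k)+\frac\mu2\|x_k-x^\star\|^2-\frac{L\tau_k^2d}2.$$

Write $g_k=(\langle\nabla F(x_k),u_k\rangle+r_k+\zeta_k/\tau_k)u_k$, where $|r_k|\le L\tau_k\|u_k\|^2/2$. Since $\mathbf E\langle v,u_k\rangle^2\|u_k\|^2=(d+2)\|v\|^2$ and $\mathbf E\|u_k\|^6\le(d+2)^3$,

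$$\mathbf E_k\|g_k\|^2\le6(d+2)L\Delta(x_k)+L^2\tau_k^2(d+2)^3+3d\sigma^2/\tau_k^2.$$

Expanding $\|x_{k+1}-x^\star\|^2$ and using $\gamma_k\le\gamma$ yields

$$V_{k+1}\le(1-\mu\gamma_k)V_k+L(d+2)^2\gamma_k\tau_k^2+3d\sigma^2\gamma_k^2/\tau_k^2.$$

In both cases this is (1). □

For the choice $\tau_k=\gamma_k$ made in [1], the error is therefore $\mathcal O(1/T^2)$. With noisy values, the same step-sizes give $\mathcal O(1/\sqrt T)$.

### 3.2. Compressed Gradient Methods

Let $g_k=\frac1n\sum_iQ(\nabla f_i(x_k))$, where $\mathbf EQ(v)=v$ and $\mathbf E\|Q(v)\|^2\le\omega\|v\|^2$. Put $\sigma_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

**Theorem 2.** *Suppose that each $f_i$ is convex with an $L$-Lipschitz gradient, and that Assumption 2 holds. Let $\gamma=1/(2\omega L)$ and $\kappa=2\omega L/\mu$. The schedule of Lemma 2 gives*

$$\mathbf E\|x_T-x^\star\|^2\le e^{-T/(2\kappa)}\|x_0-x^\star\|^2+\frac{2C_1\omega\sigma_\star^2\min\{\phi(\kappa),\ln(eT)\}}{\mu^2T}.$$

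*Proof.* Jensen's inequality and smooth convexity of the $f_i$ give

$$\mathbf E_k\|g_k\|^2\le\frac\omega n\sum_i\|\nabla f_i(x_k)\|^2\le4\omega L\Delta(x_k)+2\omega\sigma_\star^2.$$

Expanding $\|x_{k+1}-x^\star\|^2$ gives (1) with $A=\mu$, $B=2\omega\sigma_\star^2$ and $q=1$, as in [1, Theorem 2]. Now apply Lemma 2. □

From an initial error $\epsilon_0$, accuracy $\epsilon$ is reached with a horizon of order $\kappa\ln(2\epsilon_0/\epsilon)+\omega\sigma_\star^2\phi(\kappa)/(\mu^2\epsilon)$. The bound in [1] has no factor $\phi(\kappa)$, but it requires $\mu$ and grows like $\sqrt{\epsilon_0/\epsilon}$.

### 3.3. Stochastic Gradient Methods and Averaging

The schedule does not need convexity.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\|\nabla F\|^2\ge2\mu\Delta$ with $0<\mu\le L$. Let $g_k$ be conditionally unbiased with conditional variance at most $\sigma^2$. With $\gamma=1/(2L)$ and $\kappa=2L/\mu$, the schedule of Lemma 2 gives*

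$$\mathbf E\Delta(x_T)\le e^{-T/(2\kappa)}\Delta(x_0)+\frac{C_1L\sigma^2\min\{\phi(\kappa),\ln(eT)\}}{2\mu^2T}.$$

*Proof.* As in [19], smoothness gives $\mathbf E_k\Delta(x_{k+1})\le\Delta(x_k)-\frac{\gamma_k}2\|\nabla F(x_k)\|^2+\frac L2\sigma^2\gamma_k^2$. This implies (1) with $A=\mu$, $B=L\sigma^2/2$ and $q=1$. □

The lower bounds of Section 2 also apply to actual iterates. For $F(x)=\mu x^2/2$ with noise of variance $\sigma^2$,

$$\mathbf Ex_{k+1}^2=(1-\mu\gamma_k)^2\mathbf Ex_k^2+\sigma^2\gamma_k^2\ge(1-2\mu\gamma_k)\mathbf Ex_k^2+\sigma^2\gamma_k^2.$$

On this quadratic, averaging removes the need to know $\mu$ [15, 16]. We show that it fails to do so under Assumptions 1 and 2 alone. Let $F_\mu(x)=\mu x^2/2$ for $x\ge0$ and $F_\mu(x)=\mu x^2$ for $x<0$. The drift that noise creates on such functions was used for lower bounds on local SGD in [20, 21].

**Theorem 4.** *Fix $x_0>0$, step-sizes $\gamma_k\in[0,\gamma]$, and weights $w_0,\dots,w_T\ge0$ with sum one. Let $g_k=F_\mu'(x_k)-\sigma\xi_k$, where $\sigma>0$ and the $\xi_k$ are independent standard Gaussians. Put $R(\mu)=\mathbf E(\sum_kw_kx_k)^2$. For $0<a<b\le1/(4\gamma)$ and an absolute constant $C$,*

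$$\int_a^b\frac{\sigma^2}{\mu^2R(\mu)}\frac{d\mu}\mu\le C\Big(T+\frac{\sigma^2}{a^2x_0^2}\Big). \tag{14}$$

*Proof.* Since $F_\mu'(x)=\frac32\mu x-\frac12\mu|x|$, the means $m_k=\mathbf Ex_k$ satisfy

$$m_{k+1}=(1-\tfrac32\mu\gamma_k)m_k+\tfrac12\mu\gamma_k\mathbf E|x_k|.$$

Because $\mu\gamma_k\le1/4$, we have $1-2\mu\gamma_k\ge e^{-4\mu\gamma_k}$. Fix $k\le T$ and put $t_i=\sum_{l=i}^{k-1}\gamma_l$. Then

$$m_k\ge e^{-4\mu t_0}x_0+\frac\mu2\sum_{j<k}e^{-4\mu t_j}\gamma_j\mathbf E|x_j|. \tag{15}$$

Define $I=\{i<k:1<\mu t_i\le2\}$, $J=\{j<k:\mu t_j\le1\}$ and $n_k(\mu)=|I|$.

If $\mu t_0\le2$, then $m_k\ge e^{-8}x_0$. Suppose instead that $\mu t_0>2$. Each step is at most $1/(4\mu)$, so the steps in each of $I$ and $J$ sum to at least $3/(4\mu)$. All indices in $I$ precede those in $J$.

Let $G=|I|^{-1/2}\sum_{i\in I}\xi_i$. Condition on the components of the noise vector orthogonal to this direction, which are independent of $G$. Each map $x\mapsto x-\gamma_lF_\mu'(x)$ has slopes at least $e^{-4\mu\gamma_l}$. Hence, for $j\in J$, the iterate $x_j$ is an increasing function of $G$ with slopes at least

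$$\lambda=\frac{3e^{-8}\sigma}{4\mu\sqrt{|I|}}.$$

By symmetry, $\mathbf E|x_j|\ge\frac12\mathbf E|x_j(G)-x_j(-G)|\ge\lambda\sqrt{2/\pi}$. Keeping the terms $j\in J$ in (15) gives $m_k\ge\frac38e^{-4}\lambda\sqrt{2/\pi}$.

In both cases, for an absolute constant $C$,

$$\frac{\sigma^2}{\mu^2m_k^2}\le C\Big(n_k(\mu)+\frac{\sigma^2}{\mu^2x_0^2}\Big).$$

An index $i$ belongs to $I$ only when $1/t_i<\mu\le2/t_i$, so $\int n_k(\mu)\,d\mu/\mu\le T\ln2$. All $m_k$ are positive, and Jensen's inequality gives

$$\frac1{R(\mu)}\le\Big(\sum_kw_km_k\Big)^{-2}\le\sum_k\frac{w_k}{m_k^2}.$$

Combining these bounds and integrating proves (14). □

Divide (14) by $T$, apply Fatou's lemma, and let $a\to0$. This shows that the integral in (7) must converge even when averaging is allowed.

The other entry of the minimum in (8) is needed too. Choose $b=1/(4\gamma)$, $a=b/\sqrt T$ and $x_0=\sigma/b$. Then some $\mu\in[a,b]$ has $R(\mu)\ge\sigma^2\ln T/(4C\mu^2T)$, although $\mu\gamma T\ge\sqrt T/4$ makes the first term of (8) negligible.

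## 4. NUMERICAL COMPARISON

We compare leading constants for $q=1$ and $A\in[a,b]$. The entries below come from closed-form expressions; no simulations were run.

Take the unit-mass density $p(s)\propto1/((s+u)(s+v))$ with $u=1/(5b)$ and $v=10/a$. By (4),

$$c_p(A)=\frac{\ln(v/u)}{v-u}\Big(\frac2A+u+v+Auv\Big)\le\frac{60\rho+11}{50\rho-1}\ln(50\rho).$$

| Uncertainty $\rho=b/a$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Schedule of [1] with the best $\alpha$, by (13) | 12.1 | 102.0 | $>10^4$ | $>10^6$ |
| Schedule (5), upper bound | 7.7 | 10.3 | 15.8 | 21.3 |
| Any policy, lower bound (11) | 2.3 | 4.6 | 9.2 | 13.8 |

The constant for known $A$ is $4$. With (5), an uncertainty of six orders of magnitude therefore costs less than a factor of six asymptotically.

## 5. CONCLUSIONS

The $\mathcal O(1/T)$ rate for noisy Lyapunov recursions does not require any knowledge of the contraction rate. A schedule built from the horizon and the largest admissible step-size attains it for every $A$, and forgets the initial error linearly. The attainable leading constants are described exactly by densities through (4). Uncertainty by a factor $\rho$ costs $\ln\rho+\mathcal O(1)$ with a known horizon and $\rho+2+1/\rho$ without one. On general smooth strongly convex problems, predetermined averaging does not remove the logarithmic cost.
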